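\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm}

\def\uno{\mathbbm 1}
\def\vol{\mathrm{vol}}
\def\E{\mathbb E}
\def\Cov{\mathrm{Cov}}
\def\eps{\varepsilon}
\def\hM{\widehat M}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Optimal approximation bounds for simultaneous community and anti-community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fasino and Tudisco proposed to find communities and anti-communities together by maximizing the sum of the squared normalized modularities of $k$ disjoint node sets. We determine, up to absolute constants, how well this can be done in polynomial time. If the optimum is $k\eps^2$, a semidefinite method attains a value of order $\eps^3\log(1/\eps)$, whatever the size of the graph. Under the Small-Set Expansion Hypothesis it is NP-hard to do better, for every $k$ and every $\eps$ below an absolute constant, even in simple regular graphs. The dominant eigenvectors of the modularity matrix guarantee order $\eps^4$ and, apart from logarithms, no more. The case $k=1$ gives the best possible efficient estimate of the jumbledness of a regular graph.
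\end{abstract}

\maketitle

\section{Introduction}

A node set in a network is called a community if it spans many more edges than its degrees would predict, and an anti-community if it spans many fewer. The deviation is measured by the modularity of the set \cite{NG}, which is often divided by the size or the volume of the set so that small groups are not overlooked \cite{Bolla}. A set whose normalized modularity is large in modulus is a \emph{module}.

Fasino and Tudisco \cite{FT} formulate the search for modules of both signs as one optimization problem: maximize the sum of the squared normalized modularities of $k$ disjoint sets. They relax it to an eigenvalue problem, and they show that the relaxation is accurate if the modularity matrix makes a small Frobenius angle with a matrix space determined by the modules. That assumption requires the modules to account for most of the matrix. It leaves open what the method achieves on a general network, and whether another method achieves more.

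In this work we answer both questions in the worst case. Suppose that a graph has $k$ disjoint modules with root mean square normalized modularity $\eps$. We show that the spectral approach secures an objective value of order $\eps^4$, and that it can be held to that value up to logarithms. We then give a semidefinite method that secures order $\eps^3\log(1/\eps)$. Finally, we prove that this bound is optimal for efficient algorithms, including the logarithm and the absence of any gain from $k$. Only this last statement is conditional: it assumes the Small-Set Expansion Hypothesis.

\subsection{Notations and preliminaries}

Let $G$ be an undirected graph on $V=\{1,\dots,n\}$ with nonnegative edge weights. Loops are allowed, unless $G$ is called simple, in which case it is also unweighted. Let $A$ be its adjacency matrix and $d=A\uno>0$ its degree vector. The characteristic vector of $C\subseteq V$ is $\uno_C$, and $\vol(C)=d^T\uno_C$. Given positive node weights $\mu(i)$, put $\mu(C)=\sum_{i\in C}\mu(i)$ and
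$$
 \hM=(m_{ij})=A-\frac{dd^T}{\vol(V)},\qquad Q(C)=\uno_C^T\hM\uno_C,\qquad q(C)=\frac{Q(C)}{\mu(C)},
$$
with $q(\emptyset)=0$. Let $W=\mathrm{Diag}(\mu(1),\dots,\mu(n))$ and $M=W^{-1/2}\hM W^{-1/2}$. The eigenvalues of $M$ are ordered so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, and the columns of $U_k$ are orthonormal eigenvectors for the first $k$ of them.

Multiplying $\mu$ by a constant only rescales $q$. We choose the scale so that
\begin{equation}\label{eq:scale}
 \textstyle\sum_j|m_{ij}|\le2\mu(i)\qquad(i\in V).
\end{equation}
This holds whenever $\mu(i)\ge d_i$, so it covers the usual choices $\mu(C)=\vol(C)$, $\mu(C)=\vol(C)+\tau|C|$ and $\mu(C)=d_{\max}|C|$. Our algorithms use only \eqref{eq:scale} and the symmetry of $\hM$, and therefore apply to generalized modularity matrices as well. In all negative results $\mu(i)=d_i$.

We write $\|u\|_p=(\sum_i\mu(i)|u_i|^p)^{1/p}$. On a probability space, norms and inner products refer to the probability measure. Logarithms are natural, and $\lesssim$ hides an absolute constant. We shall use two classical theorems.

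\begin{theorem}[Grothendieck; Alon and Naor \cite{AN}]\label{thm:AN}
Given a real matrix $(f_{ij})$, one can find in polynomial time signs $x_i,y_j\in\{\pm1\}$ such that $|\sum f_{ij}\langle u_i,v_j\rangle|\lesssim\sum f_{ij}x_iy_j$ for all vectors $u_i,v_j$ in the unit ball of a Euclidean space.
\end{theorem}

\begin{theorem}[Hypercontractivity {\cite[Ch.~9--10]{OD}}]\label{thm:hyper}
Let $a$ be uniform in $\{\pm1\}^m$, and obtain $b$ by flipping each coordinate independently with probability $(1-\theta)/2$. If $r_1,r_2\ge0$ and $0\le\theta\le\sqrt{r_1r_2}\le1$, then $\E f(a)g(b)\le\|f\|_{1+r_1}\|g\|_{1+r_2}$ for all $f,g$.
\end{theorem}

\subsection{Bilinear forms and node sets}

Since both signs of $q$ are of interest, modules can be extracted from the bilinear form of $\hM$.

\begin{lemma}\label{lem:polar}
\emph{(i)} For all $S,T\subseteq V$, one of the sets $C=S\cup T$, $S\cap T$, $S\setminus T$, $T\setminus S$ satisfies $|\uno_S^T\hM\uno_T|\le|q(C)|\,(\mu(S)+\mu(T))$.

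\emph{(ii)} Given $x,y\in[-1,1]^n$, one can find in polynomial time a set $C$ with $|x^T\hM y|\le2|q(C)|\,(\|x\|_1+\|y\|_1)$.
\end{lemma}

\begin{proof}
We have
$$
 2\,\uno_S^T\hM\uno_T=Q(S\cup T)+Q(S\cap T)-Q(S\setminus T)-Q(T\setminus S),
$$
and the weights of the four sets add up to $2\mu(S\cup T)$. This gives (i).

Now let $x,y\in[0,1]^n$ with $x^T\hM y\ne0$. The ratio $x^T\hM y/(\|x\|_1+\|y\|_1)$ is linear fractional, hence monotone, in each of the $2n$ coordinates. We can thus move the coordinates to $0$ or $1$ one at a time without decreasing its modulus, and then apply (i). For general $x,y$, do this for the four pairs formed from their positive and negative parts. The four denominators add up to $2(\|x\|_1+\|y\|_1)$.
\end{proof}

The next lemma is a variant of the level set estimates used in converses of the expander mixing lemma \cite{BL}.

\begin{lemma}\label{lem:level}
Let $F$ be a bilinear form, $\alpha>0$ and $u,v\ge0$. Suppose that
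$$
 F(\uno_S,\uno_T)\le\min\{\alpha(\mu(S)+\mu(T)),\ \mu(S),\ \mu(T)\}
$$
for all level sets $S=\{u>a\}$ and $T=\{v>b\}$ with $a,b>0$. Then $F(u,v)\le\sqrt{8\alpha}\,\|u\|_2\|v\|_2$.
\end{lemma}

\begin{proof}
The assumed bound is at most $\min\{2\alpha\mu(S),\mu(T)\}+\min\{\mu(S),2\alpha\mu(T)\}$, and $F(u,v)$ is the integral of $F(\uno_S,\uno_T)$ over $a,b>0$. Let $u^*,v^*$ be the decreasing rearrangements of $u,v$ on $(0,\infty)$. By Fubini and Cauchy--Schwarz,
$$
 \iint\min\{2\alpha\mu(u>a),\mu(v>b)\}\,da\,db=\int_0^\infty u^*\Big(\frac t{2\alpha}\Big)v^*(t)\,dt\le\sqrt{2\alpha}\,\|u\|_2\|v\|_2 .
$$
The other term is symmetric.
\end{proof}

\section{The module detection problem}

For a family $\mathcal C$ of pairwise disjoint node sets, let $\sigma(\mathcal C)=\sum_{C\in\mathcal C}q(C)^2$. Define
$$
 \sigma_k=\max_{|\mathcal C|\le k}\sigma(\mathcal C),\qquad q_*=\max_{C\subseteq V}|q(C)|,
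$$
so that $q_*^2\le\sigma_k\le kq_*^2$. The problem posed in \cite{FT} is to attain $\sigma_k$. The relaxation introduced there gives $\sigma_k\le\lambda_1^2+\dots+\lambda_k^2$, and the associated method clusters the rows of $U_k$.

The case $k=1$ is older. Thomason \cite{Th} calls a graph $(p,\beta)$-jumbled if the number of edges inside every set $C$ is within $\beta|C|$ of $p\binom{|C|}2$. For a simple $\Delta$-regular graph and $p=\Delta/n$, the least such $\beta$ is within $1/2$ of $\Delta q_*/2$.

Earlier guarantees do not settle the approximability of these quantities. The Cheeger-type inequality for normalized modularity in \cite[Thm.~4.1]{FT2} is informative when $M$ has an eigenvalue above $\sqrt3/2$. Bilu and Linial \cite{BL} show that in a regular graph $|\lambda_1|$ is within a logarithmic factor of $\max|\uno_S^T\hM\uno_T|/\sqrt{\mu(S)\mu(T)}$. However, their two sets may have very different sizes, and then need not yield a comparable module. The hardness results in \cite{DLT} and the algorithm in \cite{LMS} concern sums of signed modularities over partitions.

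The closest work is that of Bhaskara, Charikar, Manokaran and Vijayaraghavan \cite{BCMV}, who maximize a quadratic form on $\{-1,0,1\}^n$ divided by the size of the support. By Lemma \ref{lem:polar}, the bipartite case of their problem captures $q_*$ for uniform $\mu$, up to a constant factor. They obtain the ratio $\widetilde O(n^{1/4})$ in that case, and a size-independent guarantee $e^{-O(1/\eps)}$ for general instances of normalized value $\eps$. They also exclude constant ratios for the general problem under an average-case assumption. We use their relaxation and their grouping of vectors by length. Our aim is a pair of matching bounds, like those known for the gain of a maximum cut \cite{CW,KO}.

Let $H$ be a regular graph, possibly with loops and multiple edges, with random walk matrix $P$ and uniform probability measure $\pi$. The \emph{retention} of a nonempty set $S$ is $\langle\uno_S,P\uno_S\rangle/\pi(S)$.

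\begin{hypothesis}[Small-Set Expansion \cite{RS}]\label{hyp}
For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following cases.

\emph{Yes:} some set with $\pi(S)\le\delta$ has retention at least $1-\eta$.

\emph{No:} every set with $\pi(S)\le\delta$ has retention at most $\eta$.
\end{hypothesis}

As in \cite{BBH}, small sets here have measure at most $\delta$. The version with measure exactly $\delta$, used in \cite{RST}, is treated in Remark \ref{rem:exact}. Our main result is expressed by the increasing function
$$
 \psi(t)=t^{3/2}\sqrt{\log(4/t)},\qquad 0<t\le2 .
$$

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2,\eps_0>0$ with the following properties.

\emph{(a)} A randomized polynomial-time algorithm returns, with probability at least $1/2$, a set $C$ such that $q(C)^2\ge c_1\psi(\eps)^2$ for all $k,\eps$ with $\sigma_k\ge k\eps^2$.

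\emph{(b)} Assume Hypothesis \ref{hyp}. For every $k\ge1$ and $0<\eps\le\eps_0$, it is NP-hard to distinguish simple regular graphs having $k$ disjoint sets with $q(C_i)\ge\eps$ from those with $\sigma_k\le c_2\psi(\eps)^2$.
\end{theorem}

Thus, under Hypothesis \ref{hyp} and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best value that can be guaranteed when $\sigma_k\ge k\eps^2$ has order $\eps^3\log(1/\eps)$. In the worst case, no efficient method beats the search for a single module by more than a constant factor. Since the graphs in (b) are regular, the conclusion holds for all three usual normalizations.

\section{A semidefinite method for module detection}

Consider the relaxation
\begin{equation}\label{eq:sdp}
 \nu=\max\Big\{\Big|\sum_{i,j}m_{ij}Y_{ij}\Big|\ :\ Y\succeq0,\ \ \sum_i\mu(i)Y_{ii}=1,\ \ |Y_{ij}|\le Y_{ii}\ \ \forall\, i,j\Big\}.
\end{equation}
The matrix $\uno_C\uno_C^T/\mu(C)$ is feasible, and without the last constraint the maximum is $|\lambda_1|$. Hence $q_*\le\nu\le|\lambda_1|\le2$.

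\begin{theorem}\label{thm:sdp}
We have $\psi(\nu)\lesssim q_*\le\nu$. A set $C$ with $\psi(\nu)\lesssim|q(C)|$ can be found in randomized polynomial time, with probability at least $1/2$.
\end{theorem}

\begin{proof}
A feasible $Y$ with at least half the optimal value can be computed in polynomial time. As constants do not matter, let $\nu>0$ denote the value of this $Y$. The algorithm applies Lemma \ref{lem:polar}(ii) to a list of pairs $(x,y)$ and keeps the best set $C$. Writing $\alpha=|q(C)|$, every pair on the list satisfies
\begin{equation}\label{eq:list}
 |x^T\hM y|\le2\alpha(\|x\|_1+\|y\|_1).
\end{equation}

The list includes all pairs of coordinate vectors. Hence $|m_{ij}|\le2\alpha(\mu(i)+\mu(j))$, and the constraints in \eqref{eq:sdp} give $\nu\le4n\alpha$. If $\nu\le n^{-4}$ then $\alpha\ge\nu^{5/4}/4$, which suffices. So assume $\nu>n^{-4}$, and let $h$ be the least integer with $4^h\ge32/\nu$.

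Nodes with $Y_{ii}=0$ do not contribute to the objective. Divide the others into layers $V_j=\{i:4^{j-1}<Y_{ii}\le4^j\}$, $j\in\mathbb Z$, and put
$$
 w_j=4^j\mu(V_j),\qquad Z_{jl}=\sum_{i\in V_j,\ i'\in V_l}m_{ii'}Y_{ii'} .
$$
Then $\sum_jw_j\le4$. We give three bounds for a pair of nonempty layers with $r=j-l\ge0$.

First, by \eqref{eq:scale} and the last constraint in \eqref{eq:sdp},
\begin{equation}\label{eq:far}
 |Z_{jl}|\le\sum_{i\in V_j,\ i'\in V_l}|m_{ii'}Y_{ii'}|\le4^l\cdot2\mu(V_j)=2\cdot4^{-r}w_j .
\end{equation}

Second, add to the list the sign vectors that Theorem \ref{thm:AN} produces for the block $V_j\times V_l$ of $\hM$, extended by zeros. The Gram vectors of $Y$ have length at most $2^j$ on $V_j$, so
\begin{equation}\label{eq:near}
 |Z_{jl}|\lesssim2^{j+l}\alpha\,(\mu(V_j)+\mu(V_l))\le\alpha2^r(w_j+w_l).
\end{equation}

Third, for $1\le r\le h$ we shall arrange that
\begin{equation}\label{eq:mid}
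 |Z_{jl}|\lesssim\frac{\alpha2^r}{\sqrt r}(w_j+w_l)+r\,16^{-r}w_j .
\end{equation}
To this end we keep only a small part of $V_l$, selected by a Gaussian threshold as in \cite{KMS}. Let $(g_i)$ be jointly Gaussian standard variables with correlations $\rho_{ii'}=Y_{ii'}/\sqrt{Y_{ii}Y_{i'i'}}$. For $i\in V_j$ and $i'\in V_l$ we have $|\rho_{ii'}|\le\sqrt{Y_{i'i'}/Y_{ii}}\le2^{1-r}$. Put $I=[\sqrt r,\sqrt r+1]$ and
$$
 x_i=2^{-j}\sqrt{Y_{ii}}\,\sin g_i\quad(i\in V_j),\qquad
 y_{i'}=2^{-l}\sqrt{Y_{i'i'}}\;\uno_{\{g_{i'}\in I\}}\quad(i'\in V_l),
$$
with all other entries zero. For a standard Gaussian $g$, let $\gamma=\Pr(g\in I)$ and $\kappa=e^{-1/2}\,\E[g\uno_{\{g\in I\}}]$. Then
$$
 \gamma\ge\frac{e^{-r-1}}{\sqrt{2\pi}}\ge\frac{4^{-r}}7,\qquad\kappa\ge e^{-1/2}\gamma\sqrt r .
$$
With $\rho=\rho_{ii'}$ we have $\E[\sin g_i\mid g_{i'}=t]=e^{-1/2}e^{\rho^2/2}\sin(\rho t)$. Moreover, for $t\in I$,
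$$
 |e^{\rho^2/2}\sin(\rho t)-\rho t|\le2|\rho t|^3\le32\,r\,4^{-r}|\rho t| .
$$
Therefore $\E x_iy_{i'}=\kappa2^{-j-l}Y_{ii'}(1+\delta_{ii'})$ with $|\delta_{ii'}|\le32\,r\,4^{-r}$. Bounding the total error by \eqref{eq:far}, we get
$$
 |\E\,x^T\hM y|\ge\kappa2^{-j-l}\big(|Z_{jl}|-64\,r\,16^{-r}w_j\big).
$$
Also $\|x\|_1\le\mu(V_j)$ and $\E\|y\|_1\le\gamma\mu(V_l)$.

Add independent samples of $(x,y)$ to the list. The variables $x^T\hM y$ and $\|y\|_1$ are bounded in modulus by $2\mu(V_j)$ and $\mu(V_l)$. We require their sample means to be within $\kappa8^{-r}\mu(V_j)$ and $\gamma\mu(V_l)$ of their expectations. Since $4^r\le128n^4$, Hoeffding's inequality shows that polynomially many samples achieve this for all pairs of layers, with probability at least $1/2$. Averaging \eqref{eq:list} over the samples gives
\begin{align*}
 \kappa2^{-j-l}\big(|Z_{jl}|-65\,r\,16^{-r}w_j\big)&\le2\alpha\big(\mu(V_j)+2\gamma\mu(V_l)\big)\\
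 &\le14\,\alpha\gamma4^{-l}(w_j+w_l),
\end{align*}
which proves \eqref{eq:mid}.

Finally, $\nu\le2\sum_{r\ge0}\sum_l|Z_{l+r,l}|$. By \eqref{eq:far}, the terms with $r>h$ contribute at most $\frac{16}34^{-h}\le\nu/6$. Use \eqref{eq:near} for $r\le2h/3$ and \eqref{eq:mid} for $2h/3<r\le h$. The last terms in \eqref{eq:mid} contribute $O(h4^{-4h/3})$ in total, which is below $\nu/6$ once $h$ exceeds an absolute constant. In that case
$$
 \nu\lesssim\alpha\big(2^{2h/3}+2^h/\sqrt h\big)\lesssim\alpha2^h/\sqrt h .
$$
For bounded $h$ the same conclusion follows by using \eqref{eq:near} for all $r\le h$. Since $2^h\lesssim\nu^{-1/2}$ and $\log(4/\nu)\lesssim h$, we obtain $\psi(\nu)\lesssim\alpha$.
\end{proof}

If $\sigma_k\ge k\eps^2$ then $\nu\ge q_*\ge\eps$, so Theorem \ref{thm:main}(a) follows.

\section{Analysis of the spectral method}

All our negative results come from one family of graphs. Let $(a,b)$ be a pair of random variables with finite supports, regarded as disjoint sets. Let $J$ be their joint probability matrix, let $\pi_1,\pi_2$ be the marginals, and let $0<s\le1/2$. We denote by $\Gamma_s(a,b)$ the graph with adjacency matrix
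$$
 A=\begin{pmatrix}s^2\pi_1\pi_1^T&s(1-s)J\\ s(1-s)J^T&(1-s)^2\pi_2\pi_2^T\end{pmatrix}.
$$
Its degree vector is $(s\pi_1,(1-s)\pi_2)$, its volume is $1$, and the diagonal blocks of $\hM$ vanish.

We extend $q$ to vectors $u\in[0,1]^n$ by $q(u)=u^T\hM u/d^Tu$ and $q(0)=0$. Write $u=(f,g)$ according to the two blocks, and put $x=\E f(a)$ and $y=\E g(b)$. Then
\begin{equation}\label{eq:qcov}
 q(u)=\frac{2s(1-s)\,\Cov(f(a),g(b))}{sx+(1-s)y}.
\end{equation}
A \emph{fractional family} is a list of nonnegative vectors $u_1,\dots,u_k$ with $\sum_iu_i\le\uno$.

\begin{lemma}\label{lem:cov}
Let $p\ge\max\{4,\log(1/s)\}$. Suppose that all $f,g$ with values in $[0,1]$ satisfy
$$
 |\Cov(f(a),g(b))|\le\kappa\,x^{3/4}y^{1-1/p}+\xi\sqrt{xy}.
$$
Then $\sum_{i=1}^kq(u_i)^2\le60\kappa^2s^2+2k\xi^2$ for every fractional family in $\Gamma_s(a,b)$.
\end{lemma}

\begin{proof}
By \eqref{eq:qcov}, $|q(u)|\le2s|\Cov|/(sx+y)$. The denominator is at least $(sx)^{1/p}y^{1-1/p}$ and at least $2\sqrt{sxy}$. Since $s^{-1/p}\le e$ and $3/4-1/p\ge1/2$, we get $|q(u)|\le2e\kappa s\sqrt x+\xi$. Square this and sum over the family, noting that the values of $x$ add up to at most $1$.
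\end{proof}

\begin{theorem}\label{thm:spectral}
\emph{(i)} From an eigenvector of $\lambda_1$ one can compute a set with $|q(C)|\ge\lambda_1^2/64$. In particular, $q(C)^2\ge2^{-12}\eps^4$ whenever $\sigma_k\ge k\eps^2$.

\emph{(ii)} For every $k$ and every $\eps$ below an absolute constant, there is a weighted graph with $\sigma_k\ge k\eps^2$ and the following property. Every family $\mathcal C$ of disjoint sets that does not separate nodes having equal rows in $U_k$ satisfies $\sigma(\mathcal C)\lesssim\eps^4\log^2(1/\eps)$. For even $k$, moreover, $|\lambda_k|=2|\lambda_{k+1}|$.
\end{theorem}

\begin{proof}
(i) Let $\hM f=\lambda_1Wf$ with $\|f\|_2=1$, and let $f_\pm$ be the positive and negative parts of $f$. Apply Lemma \ref{lem:polar}(i) to all pairs of level sets of $f_+$ and $f_-$, and let $\alpha$ be the largest $|q(C)|$ obtained. By \eqref{eq:scale}, Lemma \ref{lem:level} applies to the forms $\pm\hM/2$ with parameter $\alpha/2$. Hence $|\lambda_1|\le4\sqrt\alpha\,(\|f_+\|_2+\|f_-\|_2)^2\le8\sqrt\alpha$. The last assertion follows from $|\lambda_1|\ge q_*\ge\eps$.

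(ii) Put $p=\log(1/s)$ and $\theta=(3p)^{-1/2}$, where $s\le e^{-4}$ is chosen so that $\theta\sqrt{s(1-s)}=8\eps$. Then $s\lesssim\eps^2\log(1/\eps)$. Take $(a,b)$ as in Theorem \ref{thm:hyper} with $m=\lceil k/2\rceil$. That theorem, with $r_1=1/3$ and $r_2=1/p$, gives the hypothesis of Lemma \ref{lem:cov} with $\kappa=1$ and $\xi=0$. Hence every family of disjoint sets in $\Gamma_s(a,b)$, of any cardinality, has $\sigma\le60s^2$.

Let $A,d,M$ refer to this graph. In the Fourier basis of the cube one sees that the nonzero eigenvalues of $M$ are $\pm\theta^j\sqrt{s(1-s)}$, with multiplicity $\binom mj$, for $j\ge1$. Let $\Pi=\uno\uno^T/(2k)$ have order $2k$, and define a graph on $V\times\{1,\dots,2k\}$ by
$$
 2k\,A'=\big(\tfrac12A+(\tfrac12-2\eps)dd^T\big)\otimes\Pi+2\eps\,dd^T\otimes I .
$$
Its normalized modularity matrix is
$$
 M'=\tfrac12M\otimes\Pi+2\eps\,\sqrt d\sqrt d^{\,T}\otimes(I-\Pi).
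$$
Each set $V\times\{c\}$ has normalized modularity $2\eps(1-\frac1{2k})\ge\eps$, so $\sigma_k\ge k\eps^2$. The first $2m$ eigenvalues of $M'$ have modulus $4\eps$, the next one has modulus $2\eps$, and the first $2m$ eigenvectors do not depend on $c$. So the sets of $\mathcal C$ have the form $C\times\{1,\dots,2k\}$. Such a set has normalized modularity $q(C)/2$, whence $\sigma(\mathcal C)\le15s^2$.
\end{proof}

Part (ii) applies to $k$-means on the rows of $U_k$, with any number of clusters. Thus the semidefinite method has a strictly better worst-case guarantee, even when the dominant eigenvalues are well separated from the others.

\section{Optimality of the semidefinite method}

In this section $P$ is a symmetric stochastic matrix on a finite set $\Omega$ with uniform probability measure $\pi$. We say that $P$ is \emph{$(R,\eta)$-expanding} if
$$
 \langle\uno_S,P\uno_T\rangle\le\eta\big(\pi(S)+\pi(T)+R\,\pi(S)\pi(T)\big)\qquad\text{for all }S,T\subseteq\Omega .
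$$
We shall build a graph $\Gamma_s(a,b)$ in which $a$ is a sample of points of $\Omega$, and $b$ is a fraction $s$ of that sample moved by one step of $P$. A small set with high retention produces a module with $q\approx s$. If $P$ is expanding, the only correlations between $a$ and $b$ come from statistics with Gaussian-like moments, and these produce no more than $\psi(s)$.

\subsection{Eigenspaces}

Barak et al.\ \cite[Thm.~2.4]{BBH} showed that the dominant eigenspaces of a small-set expander have bounded higher moments. We need the following version, in which the power of $R$ matters.

\begin{lemma}\label{lem:eig}
For every integer $p\ge3$ and all $\xi,\rho\in(0,1)$ there is $\eta>0$, independent of $R$, with the following property. Let $P$ be $(R,\eta)$-expanding, and let $\mathcal E$ be the span of its mean zero eigenvectors with eigenvalue at least $\xi$ in modulus. Then
\begin{equation}\label{eq:mom}
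 \|f\|_t^t\le\rho\,R^{t/2-1}\|f\|_2^t\qquad(f\in\mathcal E,\ \ t=3,\dots,p).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:level} to $F(u,v)=\langle u,Pv\rangle-\eta R\,\E u\,\E v$ with $\alpha=\eta$ and $v=Pu$. For $u\ge0$ this gives
$$
 \|Pu\|_2^2\le\eta R\|u\|_1^2+\sqrt{8\eta}\,\|u\|_2^2 .
$$
The bound extends to all $u$, because $|Pu|\le P|u|$. Put $\tau=\rho/2$ and $\zeta=\eta/\tau^2+\sqrt{8\eta}$, and choose $\eta$ so that $\zeta\le\xi^p/2$. If $\pi(S)\le1/(\tau^2R)$, then $\|Pu\|_2^2\le\zeta\|u\|_2^2$ for all $u$ supported on $S$. Taking adjoints, $\|\uno_SPw\|_2^2\le\zeta\|w\|_2^2$ for all $w$.

Let $f$ maximize $\|f\|_t$ on the unit sphere of $\mathcal E$, and take $S=\{|f|>\tau\sqrt R\}$. Write $f=Pf'$ with $f'\in\mathcal E$ and $\|f'\|_2\le1/\xi$. By maximality, $\|f'\|_t\le\|f\|_t/\xi$. Jensen's inequality gives $|f|^{t/2}\le P(|f'|^{t/2})$, so
$$
 \|\uno_Sf\|_t^t\le\zeta\|f'\|_t^t\le\tfrac12\|f\|_t^t .
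$$
The complement of $S$ contributes at most $(\tau\sqrt R)^{t-2}$ to $\|f\|_t^t$. Hence $\|f\|_t^t\le2\tau R^{t/2-1}$.
\end{proof}

\subsection{Symmetric statistics}

The next lemma is a moment bound in the spirit of the Gaussian limit theorems for symmetric statistics \cite{DM}.

\begin{lemma}\label{lem:ustat}
Let $p\ge4$ be even and $1\le\ell\le R$. Let $\mathcal E$ be a space of mean zero functions on a finite probability space, satisfying \eqref{eq:mom} with $\rho\le(p\ell)^{-p\ell}$. For a symmetric $h\in\mathcal E^{\otimes\ell}$ and independent points $v_1,\dots,v_R$, put $U=\sum h(v_{j_1},\dots,v_{j_\ell})$, the sum being over ordered tuples of distinct indices. Then $\|U\|_p\le(e^2p)^{\ell/2}\|U\|_2$.
\end{lemma}

\begin{proof}
Let $N_t$ be the maximum of $\|f\|_t$ on the unit sphere of $\mathcal E$, so that $N_2=1$. Consider functions $h_1,\dots,h_p$, each lying in a tensor power of $\mathcal E$ and evaluated at some distinct members of a list of $m$ independent points. Suppose that the $j$th point occurs in exactly $t_j\ge2$ of the functions. We claim that
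\begin{equation}\label{eq:holder}
 |\E\,h_1\cdots h_p|\le\prod_{j=1}^mN_{t_j}^{t_j}\ \prod_{i=1}^p\|h_i\|_2 .
\end{equation}
This is clear for $m=0$. Otherwise fix the last point $v$, put $t=t_m$, and apply induction to the other points. It remains to average a product of $t$ factors $\|h_i(v,\cdot)\|_2$. Expanding in an orthonormal basis of the other variables gives $\|h_i(v,\cdot)\|_2^2=\sum_cf_c(v)^2$, where $f_c\in\mathcal E$ and $\sum_c\|f_c\|_2^2=\|h_i\|_2^2$. By the triangle inequality in $L^{t/2}$, the $L^t$ norm of this factor is at most $N_t\|h_i\|_2$. H\"older's inequality now proves \eqref{eq:holder}.

Expand $\E U^p$, and group the terms by the partition of the $p\ell$ index positions into classes of equal indices. Each class has at most $p$ positions. A partition with a singleton class contributes zero. Any other partition, with $m$ classes, accounts for at most $R^m$ terms. By \eqref{eq:mom} and \eqref{eq:holder}, it contributes at most $R^{p\ell/2}\|h\|_2^p$ if it is a pairing, and at most $\rho$ times this otherwise. There are at most $(p\ell)^{p\ell/2}-1$ pairings and at most $(p\ell)^{p\ell}$ partitions. Hence $\|U\|_p\le(p\ell R)^{\ell/2}\|h\|_2$. On the other hand,
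$$
 \|U\|_2^2=(\ell!)^2\binom R\ell\|h\|_2^2\ge(\ell R/e^2)^\ell\|h\|_2^2 ,
$$
and the claim follows.
\end{proof}

\subsection{The reduction}

Fix integers $L\ge2$ and $R\ge1$, and put $s=1/L$. Let $a=(a_1,\dots,a_R)$ consist of $R$ blocks $a_j\in\Omega^L$, all $LR$ points being independent and uniform. For each $j$, choose one of the $L$ entries of $a_j$ uniformly and move it by one step of $P$, obtaining $v_j$. The points $v_j$ are independent and uniform. Let $b$ be the multiset $\{v_1,\dots,v_R\}$, and define
$$
 \Gamma(P,L,R)=\Gamma_s(a,b).
$$
The device of sampling many points and forgetting their order comes from \cite{RS,RST}. Here the two samples have unequal sizes, in the same ratio as the volumes of the two sides but in the opposite order.

\begin{theorem}\label{thm:red}
Let $k\ge1$, and let $L$ exceed a suitable absolute constant.

\emph{(i)} Suppose that $\Omega$ has $k$ disjoint nonempty subsets with retention at least $1/2$ and total measure at most $1/(8LR)$. Then $\Gamma(P,L,R)$ has $k$ disjoint sets with $q(C_i)\ge s/8$.

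\emph{(ii)} There is $\eta_0=\eta_0(k,L)\in(0,1)$ such that, for every $R$ and every $(R,\eta_0)$-expanding $P$, all fractional families in $\Gamma(P,L,R)$ satisfy $\sum_{i=1}^kq(u_i)^2\lesssim\psi(s)^2$.
\end{theorem}

\begin{proof}
(i) Call the subsets $S_1,\dots,S_k$ and their union $Z$. Let $C_i$ consist of the nodes, on either side, that have exactly one point in $Z$, counted with multiplicity, and have that point in $S_i$. These sets are disjoint. Put $z=R\pi(S_i)$. In the notation of \eqref{eq:qcov}, $x\le Lz\le1/8$ and $y\le z$.

For each $j$, consider the event that $v_j$ and the chosen entry of $a_j$ lie in $S_i$, while all other points of $a$ and $b$ avoid $Z$. Its probability is at least $\frac12\pi(S_i)(1-2LR\pi(Z))\ge\frac38\pi(S_i)$. These $R$ events are disjoint, and each implies $a,b\in C_i$. So the covariance in \eqref{eq:qcov} is at least $3z/8-z/8=z/4$. The denominator is at most $2z$, which gives $q(C_i)\ge s/8$.

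(ii) Let $p$ be the least even integer with $p\ge\log L$. As $L$ is large, $p\ge4$ and $2e^2\sqrt{ps}\le1/2$. Put $\xi=\sqrt{s^3/k}$, and choose an integer $\ell_0$ with $s^{\ell_0/2}\le\xi$. Let $\eta_0$ and $\mathcal E$ be given by Lemma \ref{lem:eig} for $\rho=s^{p/2}(p\ell_0)^{-p\ell_0}$.

Define $K:L^2(\Omega)\to L^2(\Omega^L)$ by
$$
 K\phi(\omega_1,\dots,\omega_L)=\frac1L\sum_{i=1}^LP\phi(\omega_i).
$$
For mean zero $\phi$ we have $\|K\phi\|_2=\sqrt s\,\|P\phi\|_2$ and $\|K\phi\|_t\le\|P\phi\|_t$. Since $P\mathcal E=\mathcal E$, the space $K\mathcal E$ satisfies \eqref{eq:mom} with constant $(p\ell_0)^{-p\ell_0}$. Thus Lemma \ref{lem:ustat} applies to both $\mathcal E$ and $K\mathcal E$, with exponent $p$ or $4$, for all $\ell\le\min\{\ell_0,R\}$.

Let $f$ and $g$ take values in $[0,1]$, and regard $g$ as a symmetric function on $\Omega^R$. Then
$$
 \Cov(f(a),g(b))=\langle f,K^{\otimes R}(g-y)\rangle .
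$$
Take an orthonormal eigenbasis of $P$ containing the constant function. The operator $K$ maps it to an orthogonal system. It fixes the constant, and it multiplies the norm of any other eigenvector, with eigenvalue $\theta$, by $|\theta|\sqrt s$. Expand $g$ in the product basis and write
$$
 g=y+U_1+\dots+U_{\ell_0}+g',
$$
where $U_\ell$ collects the products with exactly $\ell$ nonconstant factors, all lying in $\mathcal E$. In particular $U_\ell=0$ for $\ell>R$. Every product in $g'$ has either a factor with $|\theta|<\xi$ or more than $\ell_0$ nonconstant factors. Hence
$$
 |\langle f,K^{\otimes R}g'\rangle|\le\xi\|f\|_2\|g'\|_2\le\xi\sqrt{xy}.
$$

Because $g$ is symmetric, $U_\ell$ has the form required in Lemma \ref{lem:ustat}. Therefore
$$
 \|U_\ell\|_2^2=\langle g,U_\ell\rangle\le y^{1-1/p}\|U_\ell\|_p\le y^{1-1/p}(e^2p)^{\ell/2}\|U_\ell\|_2 .
$$
Likewise $K^{\otimes R}U_\ell$ is a symmetric statistic of the blocks $a_1,\dots,a_R$, with kernel in $(K\mathcal E)^{\otimes\ell}$. Using the same lemma with exponent $4$,
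\begin{align*}
 |\langle f,K^{\otimes R}U_\ell\rangle|\le x^{3/4}\|K^{\otimes R}U_\ell\|_4
 &\le x^{3/4}(4e^2s)^{\ell/2}\|U_\ell\|_2\\
 &\le(2e^2\sqrt{ps})^\ell\,x^{3/4}y^{1-1/p}.
\end{align*}
Summing over $\ell$ gives the hypothesis of Lemma \ref{lem:cov} with $\kappa=4e^2\sqrt{ps}$. That lemma yields $\sum_iq(u_i)^2\lesssim ps^3+k\xi^2\lesssim\psi(s)^2$.
\end{proof}

Weights and loops are removed by a standard replacement of edges with expanders.

\begin{lemma}\label{lem:simple}
Let $G$ have volume $1$, and let $D\ge2$ be an integer such that all $Dd_i$ and all $DA_{ij}/(d_id_j)$ are integers. In time polynomial in $D$ one can construct a simple regular graph $G'$, whose nodes are partitioned into classes of relative sizes $d_1,\dots,d_n$, with the following property. If a set $C$ contains a fraction $u_i$ of class $i$ for each $i$, then $|q_{G'}(C)-q_G(u)|\le2/D$.
\end{lemma}

\begin{proof}
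Replace node $i$ by $Dd_i$ clones. For clones $\alpha,\beta$ of $i,j$, put $c_{\alpha\beta}=DA_{ij}/(d_id_j)$. This is a symmetric integer matrix of order $D$ with row sums $D^2$. Choose a prime $r$ with $D^2<r\le2D^2$.

For $c\in\mathbb F_r$, let $B_c$ be the symmetric $0$--$1$ matrix on $\mathbb F_r^2$ of the relation $x_2+y_2-x_1y_1=c$. Its row sums equal $r$. Counting common neighbors gives $B_c^2=rI+\uno\uno^T-F$, where $F\succeq0$ is the matrix of the relation $x_1=y_1$. Delete from $B_c$ the entries with $x_1=y_1$, which form a permutation matrix. The result $B_c'$ has zero diagonal and row sums $r-1$, and it differs from $(r-1)r^{-2}\uno\uno^T$ by at most $\sqrt r+1$ in spectral norm.

Let $G'$ have the block adjacency matrix whose $(\alpha,\beta)$ block is $\sum_{0\le c<c_{\alpha\beta}}B'_c$. This graph is simple and regular of degree $D^2(r-1)$. Replacing each $B'_c$ by $(r-1)r^{-2}\uno\uno^T$ preserves the degrees and turns $q_{G'}(C)$ into $q_G(u)$. It changes the adjacency matrix by at most $D^2(\sqrt r+1)$ in norm. The error in $q$ is thus at most $1/(\sqrt r-1)\le2/D$.
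\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Put $L=\lfloor1/(16\eps)\rfloor$, so that $16\eps\le s\le32\eps$. Let $\eta=\eta_0(k,L)/(128kL)$, and take $\delta$ from Hypothesis \ref{hyp}. Let $H$ be an instance with $N$ nodes; we may assume $N\ge4/\delta$. Let $P$ be the random walk matrix of the disjoint union $\Omega$ of $k$ copies of $H$.

Suppose that $H$ is a No instance. Then every subset of $\Omega$ with at most $\delta N$ points has retention at most $\eta$. Given $S,T\subseteq\Omega$, cut $S$ into at most $1+4k\pi(S)/\delta$ pieces of at most $\delta N/2$ points, and do the same for $T$. Two pieces satisfy $\langle\uno_{S'},P\uno_{T'}\rangle\le\eta(\pi(S')+\pi(T'))$, by the retention bound for their union. Summing over the pairs of pieces,
\begin{equation}\label{eq:pieces}
 \langle\uno_S,P\uno_T\rangle\le\eta\Big(\pi(S)+\pi(T)+\frac{8k}\delta\,\pi(S)\pi(T)\Big).
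\end{equation}
For a single copy of $H$ and $S=T=\Omega$, this inequality forces $\delta\le16\eta$. We may therefore assume $\delta\le16\eta\le1/(8L)$, as otherwise there are no large No instances.

Set $R=\lfloor1/(8L\delta)\rfloor\ge1/(16L\delta)$ and form $\Gamma(P,L,R)$. If $H$ is a No instance, then \eqref{eq:pieces} shows that $P$ is $(R,\eta_0)$-expanding, so Theorem \ref{thm:red}(ii) applies. If $H$ is a Yes instance, the $k$ copies of its small set satisfy the assumption of Theorem \ref{thm:red}(i). They give $k$ disjoint sets with $q\ge2\eps$.

It remains to apply Lemma \ref{lem:simple}. In $\Gamma(P,L,R)$ all degrees are multiples of $1/(L|\Omega|^{LR})$. The ratios $A_{ij}/(d_id_j)$ equal $1$ within each side. Between $a$ and $b$ the ratio is the average, over the $R!$ orderings $(v_j)$ of $b$, of
$$
 \prod_{j=1}^R\frac{|\Omega|}L\sum_{i=1}^LP(a_{ji},v_j).
$$
So $D$ can be any multiple of $L|\Omega|^{LR}R!\,(L\deg H)^R$. Take the least one with $2/D\le\sqrt{\eps^3/k}$. Since $k,L,R$ are constants, the construction takes polynomial time.

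In the Yes case, $G'$ has $k$ disjoint sets with $q\ge\eps$. In the No case, any $k$ disjoint sets of $G'$ determine a fractional family, so $\sigma_k(G')\lesssim\psi(s)^2+\eps^3\lesssim\psi(\eps)^2$.
\end{proof}

The same construction shows, with no complexity assumption, that Theorem \ref{thm:sdp} is sharp.

\begin{corollary}
There are weighted graphs with arbitrarily small $\nu>0$ and $q_*\lesssim\psi(\nu)$.
\end{corollary}

\begin{proof}
Let $P$ act on $\Omega=\{\pm1\}^m$ by flipping each coordinate with probability $1/4$. By Theorem \ref{thm:hyper}, the retention of $S$ is at most $\pi(S)^{1/3}$. So this is a No instance with $\delta=\eta^3$, for every $m$. Take $k=1$ and $L,\eta,R$ as in the preceding proof. For all large $m$, the graph $\Gamma(P,L,R)$ has $q_*\lesssim\psi(s)$.

For a node $i$ of this graph, let $\Pi_i$ be the orthogonal projector onto the span of its points in $\mathbb R^m$. The matrix $Y_{ij}=\mathrm{trace}(\Pi_i\Pi_j)$ is positive semidefinite and satisfies $0\le Y_{ij}\le Y_{ii}$. Moreover, $\sum_id_iY_{ii}\le sLR+R=2R$.

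Let $m\to\infty$. The cosine between $v_j$ and the point it came from tends to $1/2$ in probability, and all other cosines between sampled points tend to $0$. Hence $\E Y_{ab}\to R/4$ under the joint law of $(a,b)$, while $\E Y_{ab}\to0$ under the product of the marginals. After normalizing $Y$ we get $\nu\ge s(1-s)/4-o(1)$, so $q_*\lesssim\psi(\nu)$. Finally, $\nu\to0$ as $s\to0$, by Theorem \ref{thm:sdp}.
\end{proof}

\begin{remark}\label{rem:exact}\normalfont
Suppose that Hypothesis \ref{hyp} is assumed instead with $\pi(S)=\delta$ in both cases. Then Theorem \ref{thm:main}(b) holds in the following form, for every fixed $\gamma>0$: the bound $c_2\psi(\eps)^2$ is asserted for families of at most $k$ sets, each of relative volume at least $\gamma$. The Yes case is unchanged, and its modules now have relative volume of order $\eps/k$.

For the No case, let $P$ be the walk on $H$. By considering a random set we may assume $\delta\le2\eta$. Let $Z$ be a largest set of measure at most $\delta$ with retention at least $\sqrt\eta$, or $Z=\emptyset$ if there is none. Enlarging $Z$ to measure $\delta$ shows that $\pi(Z)\le\sqrt\eta\,\delta$. By maximality, sets of measure at most $\delta/2$ that avoid $Z$ have retention below $\sqrt\eta$.

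Let $B$ be the symmetric stochastic matrix with entries $1/N$ in the rows and columns of $Z$, and equal to $(1-\pi(Z))I$ elsewhere. Since $B\uno_T\le\uno_{T\setminus Z}+\pi(T)\uno$, the matrix $BPB$ satisfies the No condition of Hypothesis \ref{hyp} with parameters $4\sqrt\eta$ and $\delta/2$. For small $\eta$, Theorem \ref{thm:red}(ii) thus applies to $k$ copies of it. Replacing $P$ by $BPB$ preserves the marginals of $(a,b)$, and changes their joint law by at most $4R\pi(Z)\le\sqrt\eta$ in total variation. By \eqref{eq:qcov}, each relevant value of $q$ changes by at most $\sqrt\eta/\gamma$, which is negligible for small $\eta$.
\end{remark}

\section{Conclusions}

When a network contains $k$ modules of strength $\eps$, the dominant eigenvectors of its modularity matrix guarantee a squared modularity of order $\eps^4$. One family of linear constraints on the semidefinite form of the eigenvalue problem raises this to $\eps^3\log(1/\eps)$. Under the Small-Set Expansion Hypothesis no efficient method goes further, whatever the value of $k$. Both limits are caused by correlations between two parts of the graph with very different volumes.

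Our hardness result requires $\eps$ to be below an absolute constant. For modules of strength close to $1$ the optimal guarantee may grow with $k$, and we have not determined it. We also do not know whether the volume restriction in Remark \ref{rem:exact} can be removed.

\end{document}
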